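\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fs}{\mathfrak s}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}

\title[Geodesic Regression on Lie Groups and Symmetric Spaces]{Geodesic Regression on Lie Groups and Symmetric Spaces:\\ Global Existence, Uniqueness, and Obstructions}
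\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bi-invariant geodesic regression is known to have a locally unique estimator for concentrated data. We ask on which spaces some estimator, possibly a different one, works for all data. We consider every estimator given by a fixed number of equations that are linear in the residuals and reduce to ordinary least squares for data on a single geodesic. The space is any connected affine symmetric space, for example a connected Lie group with its canonical connection. We prove that one of these estimators exists uniquely for all data, with locally Lipschitz dependence, if and only if the space is simply connected and split solvable. A weaker requirement is that there be no second solution when the means at the sampling times follow a geodesic exactly. It can be met if and only if the space is solvable and its exponential map is a diffeomorphism. In both cases, we give an explicit estimator that respects all symmetries. On the hyperbolic plane, on positive definite matrices of size at least two, and in an open hemisphere, a single data set produces a spurious solution for all of these estimators at once.
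\end{abstract}

\maketitle

\section{Introduction}

Poses, deformations, and covariance matrices are points of Lie groups or, more generally, of symmetric spaces. The basic tool for relating such observations to a scalar variable is geodesic regression~\cite{Fletcher}, which fits a geodesic instead of a straight line. Most Lie groups carry no bi-invariant Riemannian metric, so a least-squares fit depends on the choice of reference frames. Schade, von Tycowicz, and Hanik~\cite{Schade} removed this dependence by defining an estimator through equations that involve only the canonical connection of the group.

Hanik and von Tycowicz~\cite{HvT} recently proved that these equations have a locally unique solution, which a fixed point iteration finds, when the data is sufficiently concentrated. Linear regression needs no such assumption. Neither does the mean on many curved spaces: it is globally unique on Hadamard manifolds, and the bi-invariant mean is globally unique on several families of nilpotent groups~\cite{PennecArsigny,Clausel}. Regression is more delicate. On positive definite matrices, for instance, Hansen~\cite{Hansen} observed that the least-squares objective is not convex and replaced it by a surrogate.

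These results each concern one particular estimator. When an estimator fails for widely spread data, they do not tell us whether the fault lies with its weights or with the space. The question matters because there is much freedom in the weights. Adjoint Jacobi fields~\cite{Fletcher}, inverted Jacobi fields~\cite{Schade}, and parallel transport~\cite{JuppKent,Kim,Cornea} have all been used.

In this work, we answer the question for all connected affine symmetric spaces. We allow any fixed number of equations that are linear in the residuals and that reproduce ordinary least squares for data on a single geodesic. We call such a system a \emph{regression scheme}. Linearity is exactly the condition for an estimating equation to be unbiased under arbitrary centered noise. We assume neither equivariance nor continuity of the weights. Our main result, Theorem~\ref{thm:main}, identifies two thresholds.
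\begin{itemize}
\item Some scheme has exactly one solution for all data, depending on the data in a locally Lipschitz way, if and only if the space is simply connected and split solvable. For a Lie group, this means that it is simply connected and solvable and that all $\ad_v$ have real eigenvalues.
\item Some scheme has no second solution whenever the means at the sampling times follow a geodesic exactly, if and only if the space is solvable and its exponential map is a diffeomorphism.
\end{itemize}
In both cases, the scheme can be chosen equivariant under all symmetries of the connection. On a Lie group it is therefore bi-invariant.

The main work lies in two obstructions, which apply to all schemes and occur even when any two points are joined by a unique geodesic. The first is a data set whose means move along a geodesic at nonzero speed, although linear regression in the tangent space at the overall mean finds no trend. The second comes from Jacobi fields that spiral. That finitely many moment equations can fail to identify a nonlinear regression model is known in econometrics~\cite{DL}. On the geometric side, the closest result we know is due to Voglaire~\cite{Voglaire}, who characterized the exponential solvable symmetric spaces by the unique solvability of a midpoint problem for triangles.

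Section~\ref{sec:background} introduces regression schemes and discusses their scope. Section~\ref{sec:preliminaries} provides two auxiliary results, and Section~\ref{sec:obstructions} establishes the obstructions. In Section~\ref{sec:existence}, we prove global existence and uniqueness and complete the classification.

\section{Background and Problem Setting}\label{sec:background}

\subsection{Lie Groups and Symmetric Spaces}

A \emph{symmetric space} is a connected manifold $M$ with a complete torsion-free connection for which every geodesic reflection extends to an affine automorphism. No metric is assumed. We write $d=\dim M$ and recall some standard facts from~\cite{Loos}.

Products of two reflections generate the \emph{transvection group}. After choosing $o\in M$, its Lie algebra decomposes as $\fg=\fh\oplus\fm$ into the $(+1)$- and $(-1)$-eigenspaces of an involution $\sigma$. Here $\fm=T_oM$, the isotropy algebra is $\fh=[\fm,\fm]$, and
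\[
\Exp_o(x)=\exp(x)\,o,\qquad R(x,y)z=-[[x,y],z]\qquad (x,y,z\in\fm).
\]
A simply connected symmetric space is determined by $R$. The \emph{Jacobi operator} of $x\in\fm$ is
\[
A_x:=-R(\cdot,x)x=\ad_x^2|_\fm .
\]
In a parallel frame along $\Exp_o(tx)$, the Jacobi equation reads $J''=A_xJ$. Since $\ad_x$ exchanges $\fh$ and $\fm$, the nonzero eigenvalues of $A_x$ are the squares of the nonzero eigenvalues of $\ad_x$ on $\fg$.

We call $M$ \emph{exponential} if $\Exp_o$ is a diffeomorphism and \emph{solvable} if $\fg$ is solvable. A solvable space is \emph{split solvable} if all eigenvalues of all Jacobi operators are real and nonnegative.

A connected Lie group $G$ with its canonical Cartan--Schouten connection is a symmetric space. Its geodesics are $\gamma(t)=g\exp(t\eta)$, and its curvature is $-\frac14[[x,y],z]$, so that $A_\eta=\frac14\ad_\eta^2$. Identifying $T_gG$ with $T_eG$ by left translation, parallel transport from $\gamma(0)$ to $\gamma(t)$ is the differential at $e$ of the affine map
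\begin{equation}\label{eq:transport}
f\longmapsto g\exp(t\eta/2)\,f\,\exp(t\eta/2).
\end{equation}
The transvection group is a central quotient of a subgroup of $G\times G$ that projects onto $G$. Hence $G$ is solvable as a symmetric space exactly when it is solvable as a group. It is split solvable when, in addition, all $\ad_v$ have real eigenvalues.

We use the theorem of Dixmier and Saito~\cite{Dixmier,Saito}: a simply connected solvable group is exponential if and only if no $\ad_v$ has a nonzero purely imaginary eigenvalue.

\subsection{Regression Schemes}

The following notions make sense for every complete torsion-free connection. A \emph{design} is a tuple $\mathbf t\in[0,1]^N$ whose entries are not all equal. A \emph{data set} consists of a design and observations $\mathbf f\in M^N$. Geodesics are affinely parametrized and may be constant; they form a manifold $\Gamma\cong TM$. \emph{Residuals} along $\gamma\in\Gamma$ are vectors $r_i\in T_{\gamma(t_i)}M$ with $\Exp_{\gamma(t_i)}(r_i)=f_i$. The underlying statistical model is
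\begin{equation}\label{eq:model}
Y=\Exp_{\gamma(t)}(\epsilon),\qquad \mathbb E[\epsilon\mid t]=0.
\end{equation}

\begin{definition}\label{def:scheme}
A \emph{regression scheme} consists of an integer $m$ and, for every design, every $\gamma\in\Gamma$, and every time $t$, a linear map $W_\gamma(t)\colon T_{\gamma(t)}M\to\R^m$. A geodesic $\gamma$ is a \emph{solution} for a data set if there are residuals along $\gamma$ with
\begin{equation}\label{eq:scheme}
\sum_{i=1}^N W_\gamma(t_i)\,r_i=0.
\end{equation}
We require that the scheme extend linear regression:
\begin{itemize}
\item[(L)] Let $c\in\Gamma$ and $f_i=c(s_i)$, and let $s=a+bt$ be the least-squares line of the pairs $(t_i,s_i)$. Then \eqref{eq:scheme} holds for $\gamma(t)=c(a+bt)$ and $r_i=(s_i-a-bt_i)\,\dot c(a+bt_i)$.
\end{itemize}
\end{definition}

The weights may depend on the design and on $\gamma$ in an arbitrary way. The bi-invariant estimator of~\cite{Schade,HvT} has, wherever it is defined, the weights
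\[
W_\gamma(t)=\bigl((1-t)^2(\partial_0\gamma_t)^{-1},\ t^2(\partial_1\gamma_t)^{-1}\bigr),
\]
where $\partial_j\gamma_t$ is the derivative of $\gamma(t)$ with respect to the endpoint $\gamma(j)$. The normal equations of Riemannian least squares use the adjoints of $\partial_j\gamma_t$ instead. On the residuals in (L), both reduce to the scalar weights $(1-t,t)$, so (L) holds.

We say that a data set is \emph{centered on} $\gamma$ if it has residuals along $\gamma$ that sum to zero at each sampling time. This is the exact sample version of~\eqref{eq:model}.

\begin{definition}
A scheme is \emph{identifying} if a data set that is centered on a geodesic has no solution other than that geodesic. It is \emph{well posed} if every data set has exactly one solution and, for each design, the solution map $M^N\to\Gamma$ is locally Lipschitz.
\end{definition}

Two kinds of solutions are shared by all schemes. Call a data set \emph{trend-free at} $p\in M$ if it has residuals along the constant geodesic $p$ with $\sum_i r_i=\sum_i t_ir_i=0$.

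\begin{lemma}\label{lem:forced}
For every scheme, a geodesic on which the data is centered is a solution. So is a constant geodesic at which the data is trend-free.
\end{lemma}
\begin{proof}
The first claim follows by grouping the terms of~\eqref{eq:scheme} by time. For the second, write $r_i=\sum_k s_{ik}v_k$ in a basis $(v_k)$ of $T_pM$. For each $k$, the least-squares line of the pairs $(t_i,s_{ik})$ is zero. Thus (L), applied to $c(s)=\Exp_p(sv_k)$, gives $\sum_iW_p(t_i)s_{ik}v_k=0$. Now sum over $k$.
\end{proof}

In particular, well-posed schemes are identifying.

\subsection{Scope of the Definition}

Linearity in~\eqref{eq:scheme} is forced by the model~\eqref{eq:model}. Suppose that a function $\psi$ of the residual has expectation zero under every finitely supported centered distribution. Distributions on one or two points give $\psi(0)=0$ and $\psi(-sv)=-s\psi(v)$ for $s>0$, so $\psi$ is homogeneous. The uniform distribution on $u,v,-u-v$ then shows that $\psi$ is additive. Hence every unbiased estimating function is linear.

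Schemes also arise from axioms that do not mention equations.

\begin{proposition}\label{prop:axioms}
Let $M$ be an exponential symmetric space. Suppose that, for each design, $\vartheta\colon M^N\to\Gamma$ is a $C^1$ map with the following properties.
\begin{enumerate}
\item[(i)] It is invariant under permutations of observations with equal times.
\item[(ii)] For data on a geodesic, it returns the least-squares fit described in \textup{(L)}.
\item[(iii)] Its value does not change when all residuals along $\vartheta(\mathbf f)$ are multiplied by a common factor $s\in[0,1]$.
\end{enumerate}
Then $\vartheta$ is the solution map of a well-posed scheme with $m=2d$.
\end{proposition}
\begin{proof}
Fix a design and put $\iota(\gamma)=(\gamma(t_i))_i$. By (ii), $\vartheta\circ\iota$ is the identity. Thus $\dd_{\iota(\gamma)}\vartheta$ maps onto $T_\gamma\Gamma\cong\R^{2d}$. By (i), it has the form of the left-hand side of~\eqref{eq:scheme}. Its kernels form a continuous vector bundle $K$ over $\Gamma$, whose total space is a connected manifold of dimension $Nd$.

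Let $h(\mathbf f)$ be the pair consisting of $\vartheta(\mathbf f)$ and the residuals along it. Differentiating (iii) at $s=0$ shows that $h$ maps $M^N$ into $K$. The map $E\colon K\to M^N$ that exponentiates residuals satisfies $E\circ h=\mathrm{id}$. So $h$ is continuous and injective, and its image is open by invariance of domain. The image is also the fixed point set of $h\circ E$, hence closed. Therefore $h$ is onto, which says that $\vartheta(\mathbf f)$ is the only solution of~\eqref{eq:scheme}. Condition (L) follows from (ii).
\end{proof}

\subsection{Two Equivariant Schemes}

Let $P_t\colon T_{\gamma(t)}M\to T_{\gamma(0)}M$ denote parallel transport along $\gamma$. The \emph{transport scheme} is
\begin{equation}\label{eq:T}
\sum_{i=1}^N P_{t_i}r_i=0,\qquad \sum_{i=1}^N t_i\,P_{t_i}r_i=0.
\end{equation}
These equations are not new. They are the geodesic case of the unrolling idea of Jupp and Kent~\cite{JuppKent}, and they appear as an approximate least-squares gradient in~\cite{Kim}.

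For the second scheme, let $E_\mu$ be the projections onto the generalized eigenspaces of the complexification of $A_{\dot\gamma(0)}$. Set
\[
C(t):=\sum_\mu\overline{\cosh(t\sqrt\mu)}\,E_\mu,\qquad
S(t):=\sum_\mu\overline{\sinh(t\sqrt\mu)/\sqrt\mu}\;E_\mu .
\]
Here and below, removable singularities are filled in. Both operators are real polynomials in $A_{\dot\gamma(0)}$, and their construction is compatible with invariant subspaces and quotients. The \emph{conjugate scheme} is
\begin{equation}\label{eq:C}
\sum_{i=1}^N C(t_i)P_{t_i}r_i=0,\qquad \sum_{i=1}^N S(t_i)P_{t_i}r_i=0.
\end{equation}

On the kernel of $A_{\dot\gamma(0)}$ we have $C(t)=1$ and $S(t)=t$, so both schemes satisfy (L). Both are defined by the connection alone. Their solutions are therefore equivariant under all affine automorphisms. On a Lie group, these include left and right translations, inversion, and group automorphisms.

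\section{Preliminaries}\label{sec:preliminaries}

\subsection{Structure of Symmetric Spaces}

The first lemma reduces our problem to the hyperbolic plane and to solvable groups. It belongs to the known structure theory of exponential symmetric spaces (compare~\cite{Voglaire}); we include a proof of what we need.

\begin{lemma}\label{lem:structure}
Let $M$ be a symmetric space. If $\Exp_o$ is injective, then no Jacobi operator has a negative eigenvalue. If no Jacobi operator has a negative eigenvalue, then the following hold.
\begin{enumerate}
\item[(a)] If $M$ is not solvable, there is an immersion of the hyperbolic plane into $M$ that maps geodesics to geodesics.
\item[(b)] If $M$ is solvable, its universal cover is exponential and is the fixed point set of an affine automorphism of an exponential solvable group. This group is split solvable if $M$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
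Suppose that $A_x$ has a negative eigenvalue. After scaling $x$, we have $A_xv=-4\pi^2v$ for some $v\ne0$. Then $k:=[x,v]\in\fh$ satisfies $[x,k]\neq0$ and $\Ad(\exp x)k=k$. Consequently,
\[
\Exp_o\bigl(\Ad(\exp sk)x\bigr)=\exp(sk)\exp(x)\,o=\exp(x)\,o
\]
for all $s$, and $\Exp_o$ is not injective.

(a) There is a $\sigma$-stable Levi subalgebra $\fs\ne0$ of $\fg$~\cite{Mostow}, and it has a Cartan involution $\theta$ commuting with $\sigma$~\cite{Berger}. The space $\fm_0:=\fs\cap\fm$ is nonzero, because otherwise $\fm$, which generates $\fg$, would lie in the radical. If $0\neq x\in\fm_0$ were fixed by $\theta$, then $\ad_x$ would have a nonzero imaginary eigenvalue, contrary to our assumption. Hence $\theta=-1$ on $\fm_0$.

It follows that $[\fm_0,\fm_0]\oplus\fm_0$ is a Cartan decomposition of a nonzero ideal of $\fs$. If $X\ne0$ is a restricted root vector of this ideal, then $X$ and $\theta X$ generate a $\theta$-stable copy of $\mathfrak{sl}(2,\R)$~\cite[Chapter VI]{Knapp}. Its orbit through $o$ is the required totally geodesic hyperbolic plane.

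(b) Let $G$ be the simply connected group with Lie algebra $\fg$. By Lie's theorem, the eigenvalues of $\ad_v$ are linear functions of $v$ that vanish on $[\fg,\fg]\supseteq\fh$. They thus depend only on the $\fm$-component of $v$. So $G$ is exponential, and it is split solvable if $M$ is.

The affine automorphism $g\mapsto\sigma(g)^{-1}$ of $G$ has the fixed point set $\exp\fm$. This is a totally geodesic, exponential symmetric space. The map $x\mapsto2x$ carries the curvature tensor of $M$ to that of $\exp\fm$. Therefore $\exp\fm$ is the universal cover of $M$.
\end{proof}

\subsection{A Balancing Lemma}

Both obstructions require finite, unweighted data that satisfies several equations exactly. The next lemma produces such data.

\begin{lemma}\label{lem:balance}
Let $X$ be a manifold with finitely many components, $V$ a finite-dimensional real vector space, and $\Psi\colon X\to V$ smooth. Assume that, for every nonzero linear form $\Lambda$ on $V$, the function $\Lambda\circ\Psi$ takes a negative value and is not locally constant. Then, for some $k$, the map
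\[
\Sigma\colon X^k\to V,\qquad \Sigma(x_1,\dots,x_k)=\Psi(x_1)+\dots+\Psi(x_k),
\]
has a zero at which its differential is surjective and whose entries meet every component of $X$.
\end{lemma}
\begin{proof}
Since no $\Lambda\circ\Psi$ is locally constant, the images of the differentials of $\Psi$ span $V$. Hence there is a tuple, meeting all components, at which the sum map is a submersion. Both properties persist on a small neighborhood $O$ of the tuple. The sums of the tuples in $O$ cover a ball $B$ of some radius $\delta>0$.

The convex cone generated by $\Psi(X)$ lies in no half-space through $0$, so it equals $V$. Thus finitely many values of $\Psi$ generate $V$ as a convex cone. By rounding coefficients, there is $R>0$ such that every point of $V$ is within distance $R$ of a finite sum of values of $\Psi$.

For an integer $q>R/\delta$, the ball $-qB$ therefore contains such a sum. Its summands, together with $q$ copies of a suitable tuple in $O$, form the required zero.
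\end{proof}

\section{Obstructions for All Regression Schemes}\label{sec:obstructions}

\subsection{Trends That Are Invisible from the Mean}

In Euclidean space, data that is centered on a line with nonzero slope cannot be trend-free. We now show that negative curvature destroys this property. Recall that a Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive curvature.

\begin{theorem}\label{thm:negative}
Let $M$ be a Hadamard manifold of dimension at least two, and let $p$ be a point at which all sectional curvatures are negative. For any four distinct times, there is a data set at these times that is centered on a nonconstant geodesic and trend-free at $p$. In particular, no regression scheme on $M$ is identifying.
\end{theorem}
\begin{proof}
\emph{Step 1.} Let $q\neq p$, $\ell\in T_pM$, and $\ell'\in T_qM$. Suppose that
\begin{equation}\label{eq:pair}
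f\longmapsto\langle\ell,\Log_pf\rangle+\langle\ell',\Log_qf\rangle
\end{equation}
is bounded below. We claim that $\|\ell\|=\|\ell'\|$ and that $\ell$ is a multiple of $\Log_pq$.

For a point $\xi$ at infinity, let $\xi_p$ and $\xi_q$ be the unit vectors at $p$ and $q$ that point to $\xi$. Dividing~\eqref{eq:pair} by $\dist(p,f)$ and letting $f\to\xi$ gives
\begin{equation}\label{eq:infinity}
\langle\ell,\xi_p\rangle+\langle\ell',\xi_q\rangle\ge0 .
\end{equation}
Choosing $\xi_p$ opposite to $\ell$ yields $\|\ell\|\le\langle\ell',\xi_q\rangle\le\|\ell'\|$. By symmetry, $\|\ell\|=\|\ell'\|$. We may assume that both norms are $1$. Then equality holds throughout, so this point $\xi$ satisfies $\xi_p=-\ell$ and $\xi_q=\ell'$.

Let $u$ be the unit tangent field of the geodesic through $p$ and $q$. Applying~\eqref{eq:infinity} to both of its ends gives $\langle\ell,u_p\rangle+\langle\ell',u_q\rangle=0$, that is,
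\[
\langle\xi_p,u_p\rangle=\langle\xi_q,u_q\rangle .
\]
The Busemann function $b$ of $\xi$ is convex and $C^2$, with gradient $-\xi_x$ at $x$~\cite{HIH}. It has the same derivative along the geodesic at $p$ and at $q$. Hence $\Hess b(u_p,u_p)=0$.

For $0\ne v\perp\xi_p$, we have $\Hess b(v,v)=-\frac12(\|Y\|^2)'(0)$, where $Y$ is the bounded Jacobi field along the ray from $p$ to $\xi$ with $Y(0)=v$~\cite{HIH}. The function $\|Y\|^2$ is convex and bounded. Its second derivative at $0$ is positive because the curvature at $p$ is negative. Its first derivative at $0$ must therefore be negative. So the kernel of $\Hess b$ at $p$ is $\R\xi_p$. We conclude that $u_p=\pm\ell$, which proves the claim.

\emph{Step 2.} Let $\tau_1,\dots,\tau_4$ be the given times. We construct a nonconstant geodesic $\gamma$ with $\gamma(\tau_j)\ne p$ and the following property: if $\ell\colon\R\to T_pM$ is affine and each $\ell(\tau_j)$ is a multiple of $\Log_p\gamma(\tau_j)$, then $\ell=0$.

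Take orthonormal vectors $v,w\in T_pM$ with sectional curvature $\kappa<0$. For small $\varepsilon>0$, let $\gamma$ be the geodesic for which $e(t):=\Log_p\gamma(t)$ satisfies $e(0)=\varepsilon v$ and $\dot e(0)=\varepsilon w$. The geodesic equation in normal coordinates is
\[
\ddot e=-\tfrac23R(e,\dot e)\dot e+O(\|e\|^2\|\dot e\|^2).
\]
With $\delta:=-\kappa\varepsilon^2/3$, it gives, uniformly on $[0,1]$,
\[
\langle e(t),v\rangle=\varepsilon(1+\delta t^2)+O(\varepsilon^4),\qquad
\langle e(t),w\rangle=\varepsilon t+O(\varepsilon^4).
\]
The ratio of the second component to the first is thus $s(t)=t-\delta t^3+O(\varepsilon^3)$.

If $\ell$ is as above, then $\langle\ell(\tau_j),w\rangle=s(\tau_j)\langle\ell(\tau_j),v\rangle$ for $j=1,\dots,4$. This is a homogeneous linear system for the four coefficients of $\langle\ell,v\rangle$ and $\langle\ell,w\rangle$. Up to sign, its determinant is
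\[
\det\bigl(1,\ \tau_j,\ s(\tau_j),\ \tau_js(\tau_j)\bigr)_j
=\delta\det\bigl(1,\ \tau_j,\ \tau_j^2,\ \tau_j^3\bigr)_j+O(\varepsilon^3).
\]
This is nonzero for small $\varepsilon$. So $\langle\ell,v\rangle=0$. Since $\langle e(\tau_j),v\rangle\neq0$, all $\ell(\tau_j)$ vanish, and $\ell=0$.

\emph{Step 3.} Put $q_j=\gamma(\tau_j)$. On $X=\{1,\dots,4\}\times M$, define
\[
\Psi(j,f):=\bigl(\Log_pf,\ \tau_j\Log_pf,\ \Log_{q_j}f\bigr)\in T_pM\oplus T_pM\oplus\bigoplus_{l=1}^4T_{q_l}M,
\]
where the last entry lies in the $j$-th summand. On the $j$-th copy of $M$, a linear form in $\Psi$ is a function~\eqref{eq:pair} with vectors $\ell(\tau_j)$ and $\ell'_j$, where $\ell$ is affine. If it is bounded below on $X$, Steps 1 and 2 show that $\ell$ and all $\ell_j'$ vanish.

Thus every nonzero linear form in $\Psi$ is unbounded below, and Lemma~\ref{lem:balance} applies. A zero of $\Sigma$ is a data set that is trend-free at $p$ and centered on $\gamma$. By Lemma~\ref{lem:forced}, both $p$ and $\gamma$ are solutions of every scheme.
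\end{proof}

\begin{remark}
The spurious solution is not a small-sample effect. If $(t,Y)$ is drawn uniformly from the data set, then the model~\eqref{eq:model} holds exactly, with bounded noise. Nevertheless, for weights that do not depend on the design, the expected estimating equation is solved by the constant geodesic $p$.
\end{remark}

On a sphere, global uniqueness fails trivially because geodesics close up. One might still hope for uniqueness in an open hemisphere, where means are unique~\cite{Kendall}. The next result, which is not needed for the classification, rules this out.

\begin{proposition}\label{prop:hemisphere}
An open hemisphere $U\subset S^2$ contains a data set with times $0,\frac12,1$ that is centered on a nonconstant geodesic segment in $U$ and trend-free at a point of $U$. All residuals are those of the shortest arcs.
\end{proposition}
\begin{proof}
Let $U$ be the northern hemisphere, and let $p$ have longitude $0$ and small latitude $\varepsilon>0$. For a point $f$ on the equator with longitude $\beta$, where $0<|\beta|<\pi$, the east and north components of $\Log_pf$ are
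\[
\frac{\rho}{\sin\rho}\,(\sin\beta,\ -\sin\varepsilon\cos\beta)
=\bigl(\beta+O(\varepsilon^2),\ -\varepsilon\beta\cot\beta+O(\varepsilon^3)\bigr),
\]
where $\cos\rho=\cos\varepsilon\cos\beta$.

Place $a$ on the equator at a longitude in $[39^\circ,41^\circ]$, and $b$ at longitude $-160^\circ$. Put $\nu=4\Log_pa+\Log_pb$. For small $\varepsilon$, the north component of $\nu$ is positive on this whole interval, while its east component has opposite signs at the two ends. Let $q_1$ lie one fifth of the way from $a$ to $b$ along the shortest arc. Its longitude is between $71^\circ$ and $73^\circ$. Let $q_0$ be its mirror image in the plane of the zero meridian. The midpoint $q$ of $q_0$ and $q_1$ lies due south of $p$.

Fix $\varepsilon$, and lift $a$ and $b$ to a positive latitude so small that all these properties persist. Then choose the longitude of $a$ so that $\nu$ points due north. At time $1$, take the observations $a,a,a,a,b$. At time $0$, take their mirror images. These groups have means $q_1$ and $q_0$, and the logarithms at $p$ of each group sum to $\nu$.

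At time $\frac12$, take $k\ge0$ copies of $q$ and the two points $\Exp_q(\pm su)$, where $u$ is the unit vector pointing east and $0\le s<\pi/2$. These points lie in $U$ and have mean $q$. The logarithms at $p$ of the last two sum to a vector pointing south. Its length varies continuously from $2\dist(p,q)$ to $0$ as $s\to\pi/2$. Hence $k$ and $s$ can be chosen so that the logarithms of the whole group sum to $-2\nu$. The data is then trend-free at $p$ and centered on the geodesic from $q_0$ to $q_1$.
\end{proof}

\subsection{Spiraling Jacobi Fields}

The second obstruction also occurs on solvable spaces. It uses the function
\begin{equation}\label{eq:phi}
\varphi(z):=\frac{2z}{1-e^{-2z}}=\frac{z\,e^z}{\sinh z}=z\coth z+z,
\end{equation}
whose only poles are the nonzero integer multiples of $i\pi$. On the real axis, $\varphi$ is positive. Along a line through $0$ that is neither real nor imaginary, it spirals into the origin. This difference separates the following theorem from the existence result of the next section.

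\begin{theorem}\label{thm:spiral}
If a Jacobi operator of a symmetric space $M$ has a non-real eigenvalue, then no regression scheme on $M$ is well posed.
\end{theorem}
\begin{proof}
Suppose that a scheme with $m\ge1$ equations is well posed. Write the eigenvalue of $A_x$ as $\omega^2$, where $\re\omega>0$ and $\omega\notin\R$. We use a parallel frame along $c(s)=\Exp_o(sx)$. There is a real plane in $T_oM$, which we identify with $\C$, on which $A_x$ is multiplication by $\omega^2$. We shall find data on $c$ and a Jacobi field in this plane that the equations cannot detect.

\emph{Step 1: The design.} As $\zeta\to-\infty$,
\[
\varphi(\omega\zeta)=-2\omega\zeta\,e^{2\omega\zeta}\,(1+o(1)).
\]
So every nonzero real linear form takes both signs on the curve $\zeta\mapsto\varphi(\omega\zeta)$. By Lemma~\ref{lem:balance}, there is $k$ such that
\[
\Sigma\colon\R^k\to\C,\qquad\Sigma(\zeta)=\sum_{l=1}^k\varphi(\omega\zeta_l),
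\]
is a submersion at one of its zeros. Hence there are a closed disc $D\subset\C$ centered at $0$ and a continuous map $\chi\colon D\to\R^k$ with $\Sigma(\chi(w))=w$.

Put $n=2m+2$, and take $k$ observations at each of the times $j/n$, $j=1,\dots,n$. For a large number $a$, let $\gamma(t)=c(ant)$. We consider data
\begin{equation}\label{eq:data}
f_{jl}=c(aj+\zeta_{jl}),\qquad\text{where}\quad\sum_{j,l}\zeta_{jl}=\sum_{j,l}j\,\zeta_{jl}=0 .
\end{equation}
By (L), the geodesic $\gamma$ satisfies~\eqref{eq:scheme} with the residuals $\zeta_{jl}x$.

\emph{Step 2: Two dispensable times.} Let $W_j\colon\C\to\R^m$ be the restriction of $W_\gamma(j/n)$ to our plane. From the $2n$ vectors $W_j(1)$ and $W_j(i)$, select a basis of their span with maximal volume. By Cramer's rule, each of the $2n$ vectors has coordinates of modulus at most $1$ in this basis.

The basis involves at most $m$ indices $j$. Hence it avoids one of the $m+1$ pairs $\{1,2\},\dots,\{n-1,n\}$, say $\{b,b+1\}$. Call all other indices \emph{outer}. There are then real linear maps $L_j\colon\C^2\to\C$ with
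\begin{equation}\label{eq:dispensable}
W_bz+W_{b+1}z'=\sum_{j\text{ outer}}W_jL_j(z,z'),\qquad|L_j(z,z')|\le4(|z|+|z'|).
\end{equation}
The weights and the index $b$ may depend on $a$, but this bound does not.

\emph{Step 3: An undetected Jacobi field.} Set $\tau=b+\frac12$, and consider the Jacobi field
\[
J(s)=2\cosh\bigl(\omega(s-a\tau)\bigr)
\]
along $c$. By the Jacobi equation, the differential of $\Exp_{c(aj)}$ at $\zeta x$ acts on our plane as multiplication by $\sinh(\omega\zeta)/(\omega\zeta)$. For $\zeta=\zeta_{jl}$, it therefore maps
\[
v_{jl}:=e^{\omega a(j-\tau)}\varphi(\omega\zeta_{jl})+e^{-\omega a(j-\tau)}\varphi(-\omega\zeta_{jl})
\]
to $J(aj+\zeta_{jl})$. Writing $\zeta_j=(\zeta_{jl})_l$, we have
\[
Z_j:=\sum_lv_{jl}=e^{\omega a(j-\tau)}\,\Sigma(\zeta_j)+e^{-\omega a(j-\tau)}\,\Sigma(-\zeta_j).
\]
We claim that, for large $a$, the data~\eqref{eq:data} can be chosen so that
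\begin{equation}\label{eq:undetected}
\sum_{j=1}^nW_jZ_j=0 .
\end{equation}

Take a parameter $w_j\in D$ for each outer index. Put $\zeta_j=\chi(w_j)$ for $j>b+1$ and $\zeta_j=-\chi(w_j)$ for $j<b$. Let $\zeta_b$ and $\zeta_{b+1}$ be the unique multiples of $(1,\dots,1)$ for which the two constraints in~\eqref{eq:data} hold. All $\zeta_j$ depend continuously on $w=(w_j)\in D^{n-2}$ and are bounded independently of $w$ and $a$. Thus, uniformly in $w$,
\[
Z_j=e^{\omega a|j-\tau|}\,w_j+O(1)\quad(j\text{ outer}),\qquad Z_b,\,Z_{b+1}=O\bigl(e^{a\re\omega/2}\bigr).
\]
Outer indices satisfy $|j-\tau|\ge\frac32$. Hence the continuous functions
\[
F_j(w):=w_j-e^{-\omega a|j-\tau|}\bigl(Z_j+L_j(Z_b,Z_{b+1})\bigr)
\]
are $O(e^{-a\re\omega})$. For large $a$, they map $D^{n-2}$ into itself, and Brouwer's theorem gives a fixed point. There, $Z_j=-L_j(Z_b,Z_{b+1})$ for all outer $j$. Together with~\eqref{eq:dispensable}, this proves~\eqref{eq:undetected}.

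\emph{Step 4: The contradiction.} Let $c_\varepsilon$ be a smooth variation of $c$ through geodesics with variation field $J$. Compare the data sets
\[
f^\varepsilon_{jl}=c_\varepsilon(aj+\zeta_{jl})\qquad\text{and}\qquad
\tilde f^\varepsilon_{jl}=\Exp_{c(aj)}(\zeta_{jl}x+\varepsilon v_{jl}).
\]
They have the same value and derivative at $\varepsilon=0$, so they differ by $O(\varepsilon^2)$. By (L), the solution for the first is $t\mapsto c_\varepsilon(ant)$. By~\eqref{eq:undetected} and linearity, the solution for the second is $\gamma$. Since $J\neq0$, these solutions differ by at least a constant times $|\varepsilon|$. The solution map is therefore not locally Lipschitz.
\end{proof}

\section{Global Existence, Uniqueness, and Classification}\label{sec:existence}

It remains to show that there are no further obstructions. As for means on nilpotent groups~\cite{Clausel}, we solve the equations one layer at a time. For regression on solvable groups, each layer gives a linear system whose matrix depends on the residuals. The task is to show that this matrix is invertible, however large the residuals are.

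\subsection{Residuals along a Minimal Ideal}

Let $G\ne\{e\}$ be an exponential solvable group with Lie algebra $\fg$. By~\eqref{eq:transport}, the transported residuals along $\gamma(t)=g\exp(t\eta)$ are
\[
\rho_i=\log\bigl(\exp(-t_i\eta/2)\,g^{-1}f_i\,\exp(-t_i\eta/2)\bigr)\in\fg .
\]

Let $\fn$ be a minimal nonzero ideal. It is abelian. By Lie's theorem, it can be identified with $\R$ or $\C$ so that $\ad_v$ acts on it as multiplication by a scalar $2\lambda(v)$. The real linear function $\lambda$ vanishes on $\fn$ and takes no nonzero imaginary value. Its values thus lie on a line $\R\omega$ with $\re\omega=1$. If $G$ is split solvable, then $\fn=\R$.

The quotient $G/\exp\fn$ is again exponential and solvable, and it is split solvable if $G$ is. Solutions of~\eqref{eq:T} or~\eqref{eq:C} project to solutions of the same scheme for the projected data. The geodesics with the same projection as $\gamma$ are
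\[
\gamma_{x,y}(t)=g\exp(x)\exp\bigl(t(\eta+y)\bigr),\qquad x,y\in\fn .
\]

\begin{lemma}\label{lem:fiber}
Put $\alpha=\lambda(\eta)$ and $z_i=\lambda(\rho_i)$. The transported residuals along $\gamma_{x,y}$ are
\[
\rho_i(x,y)=\rho_i-\varphi(-z_i)\,u_-(t_i)-\varphi(z_i)\,u_+(t_i),
\]
where
\[
u_-(t)=e^{-\alpha t}x+\frac{1-e^{-\alpha t}}{2\alpha}\,y,\qquad u_+(t)=\frac{e^{\alpha t}-1}{2\alpha}\,y .
\]
\end{lemma}
\begin{proof}
The left-translated differential of $\exp$ at $v$ is $(1-e^{-\ad_v})/\ad_v$. On $\fn$, it is multiplication by $1/\varphi(\lambda(v))$, which is constant along $v+\fn$. Integrating along lines in $v+\fn$, and arguing in the same way with right translations, we obtain for $w\in\fn$
\begin{equation}\label{eq:product}
\exp v\,\exp w=\exp\bigl(v+\varphi(\lambda(v))w\bigr),\qquad
\exp w\,\exp v=\exp\bigl(v+\varphi(-\lambda(v))w\bigr).
\end{equation}
For $v=-t\eta/2$, this gives
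\[
\exp(v-ty/2)=\exp v\,\exp(-u_+(t))=\exp\Bigl(-\frac{1-e^{-\alpha t}}{2\alpha}\,y\Bigr)\exp v .
\]
Moreover, $\exp v\,\exp(-x)=\exp(-e^{-\alpha t}x)\exp v$. Therefore
\[
\exp\rho_i(x,y)=\exp(-u_-(t_i))\,\exp(\rho_i)\,\exp(-u_+(t_i)).
\]
Applying both identities in~\eqref{eq:product} once more completes the proof.
\end{proof}

\subsection{Solvable Groups}

\begin{theorem}\label{thm:split}
On a simply connected split solvable Lie group, the transport scheme~\eqref{eq:T} has exactly one solution for every data set. For each design, this solution is an analytic function of the observations.
\end{theorem}
\begin{proof}
We use induction on the dimension, the trivial group being clear. The projected data in $G/\exp\fn$ has a unique solution. Lift it to a geodesic $\gamma$ in $G$, using a linear complement of $\fn$ and exponential coordinates. This lift is analytic in the data, and every solution in $G$ has the form $\gamma_{x,y}$.

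The sums $\sum_i\rho_i$ and $\sum_it_i\rho_i$ lie in $\fn=\R$. By Lemma~\ref{lem:fiber}, the equations~\eqref{eq:T} for $\gamma_{x,y}$ are thus a $2\times2$ linear system for $(x,y)$ with analytic coefficients. It suffices to show that its determinant $\Delta$ is positive.

Since $\lambda$ vanishes on $\fn$, we have $\sum_iz_i=\sum_it_iz_i=0$. Define the positive functions
\[
F_\pm(s):=\sum_{i=1}^N\varphi(\pm z_i)\,e^{st_i}
\]
and the vectors $V_\pm:=(F_\pm,F'_\pm)^T$. The identity $\varphi(z)-\varphi(-z)=2z$ now gives
\begin{equation}\label{eq:match}
V_+(0)=V_-(0).
\end{equation}
By Lemma~\ref{lem:fiber} and~\eqref{eq:match}, the columns of the linear system are $V_-(-\alpha)$ and
\[
\frac{V_-(0)-V_-(-\alpha)+V_+(\alpha)-V_+(0)}{2\alpha}=\frac{V_+(\alpha)-V_-(-\alpha)}{2\alpha}.
\]
With $\mu_\pm:=F'_\pm/F_\pm$, we have $\mu_+(0)=\mu_-(0)$, and hence
\begin{align*}
\Delta&=F_-(-\alpha)F_+(\alpha)\,\frac{\mu_+(\alpha)-\mu_-(-\alpha)}{2\alpha}\\
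&=\tfrac12F_-(-\alpha)F_+(\alpha)\int_0^1\bigl(\mu_+'(s\alpha)+\mu_-'(-s\alpha)\bigr)\,\dd s .
\end{align*}
The last expression also holds for $\alpha=0$, by continuity with the $z_i$ fixed. Finally, $\mu'_\pm(s)$ is the variance of the times $t_i$ under positive weights proportional to $\varphi(\pm z_i)e^{st_i}$. The times are not all equal, so this variance is positive, and $\Delta>0$.
\end{proof}

\begin{remark}[Computation]
The proof is a finite algorithm. It obtains the estimator by solving $\dim G$ linear systems of size $2\times2$, and needs neither an initial guess nor a step size.
\end{remark}

When $\lambda$ is not real, the weights $\varphi(\pm z_i)$ are no longer positive. For centered data, however, only the even part of $\varphi$ matters, and it stays in a half-plane.

\begin{theorem}\label{thm:exponential}
On an exponential solvable Lie group, the conjugate scheme~\eqref{eq:C} is identifying.
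\end{theorem}
\begin{proof}
Let the data be centered on $\gamma$. By induction on the dimension, any solution has the same projection to $G/\exp\fn$ as $\gamma$. So it equals $\gamma_{x,y}$ for some $x,y\in\fn$. At each sampling time $t$, both the $\rho_i$ and the $z_i$ sum to zero. Lemma~\ref{lem:fiber} and~\eqref{eq:phi} thus give
\[
\sum_{i:\,t_i=t}\rho_i(x,y)=-k_t\,u(t),
\]
where
\[
k_t:=\sum_{i:\,t_i=t}z_i\coth z_i,\qquad u(t):=e^{-\alpha t}x+\frac{\sinh\alpha t}{\alpha}\,y .
\]

On $\fn$, the operators $C(t)$ and $S(t)$ of $\gamma_{x,y}$ are multiplication by the conjugates of $\cosh\alpha t$ and $\sinh(\alpha t)/\alpha$. The function $\bar u$ is a linear combination of these two. Hence~\eqref{eq:C} implies
\[
\sum_tk_t\,|u(t)|^2=0 .
\]
For real $\zeta\ne0$, the real part of $\coth(\omega\zeta)$ has the sign of $\zeta$. Also $\re(1/\omega)>0$. So $\re(\omega^{-1}z\coth z)>0$ for all $z\in\R\omega$, and therefore $\re(k_t/\omega)>0$.

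It follows that $u$ vanishes at every sampling time. Now $u''=\alpha^2u$, and $\alpha$ is not a nonzero imaginary number, so two distinct zeros force $u=0$. Thus $x=y=0$.
\end{proof}

\subsection{The Classification}

The obstructions and the two constructions match exactly.

\begin{theorem}[Classification]\label{thm:main}
Let $M$ be a connected affine symmetric space.
\begin{enumerate}
\item[(a)] $M$ admits an identifying regression scheme if and only if it is exponential and solvable. In this case, the conjugate scheme is identifying.
\item[(b)] $M$ admits a well-posed regression scheme if and only if it is simply connected and split solvable. In this case, the transport scheme is well posed, and its solution is analytic in the observations.
\end{enumerate}
Both of these schemes are equivariant under all affine automorphisms of $M$.
\end{theorem}
\begin{proof}
Suppose that an identifying scheme exists. Two observations at times $0$ and $1$ are centered on every geodesic that joins them, so $\Exp_o$ is injective. Thus Lemma~\ref{lem:structure} applies.

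If $M$ were not solvable, we could map the data of Theorem~\ref{thm:negative} from the hyperbolic plane into $M$. The immersion commutes with the exponential maps, so the image would be trend-free and centered on a nonconstant geodesic. By Lemma~\ref{lem:forced}, the scheme would not be identifying. Hence $M$ is solvable, and its universal cover is exponential. Since $\Exp_o$ is injective, the covering is trivial. This proves necessity in (a).

If the scheme is well posed, Theorem~\ref{thm:spiral} also excludes non-real eigenvalues of the Jacobi operators. Negative ones are excluded by Lemma~\ref{lem:structure}. This proves necessity in (b).

Conversely, assume the condition in (a) or (b). By Lemma~\ref{lem:structure}, $M$ is the fixed point set of an affine automorphism of an exponential solvable group $G$, which is split solvable in case (b). Since $M$ is exponential and totally geodesic in $G$, the two schemes on $G$ restrict to those on $M$. Theorem~\ref{thm:exponential} now gives (a).

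In case (b), Theorem~\ref{thm:split} provides a unique solution in $G$, analytic in the data. For data in $M$, equivariance and uniqueness imply that the automorphism fixes this solution. So it lies in $M$.
\end{proof}

We finish with the two cases that are most relevant in applications.

\begin{corollary}\label{cor:groups}
For a connected Lie group $G$ with its canonical Cartan--Schouten connection, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ admits a well-posed regression scheme.
\item[(ii)] $G$ admits a well-posed regression scheme that is equivariant under left translations, right translations, and inversion.
\item[(iii)] $G$ is simply connected and solvable, and all $\ad_v$ have real eigenvalues.
\end{enumerate}
A Riemannian symmetric space admits an identifying regression scheme if and only if it is a Euclidean space.
\end{corollary}
\begin{proof}
The equivalence is Theorem~\ref{thm:main}(b) for $M=G$. The transvection algebra of a non-flat Riemannian symmetric space has a nonzero semisimple factor, and a flat exponential space is Euclidean. So the last claim follows from Theorem~\ref{thm:main}(a).
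\end{proof}

For example, the upper triangular matrices with positive diagonal admit a well-posed bi-invariant regression. The group of spiral similarities $z\mapsto e^{(1+i)s}z+w$, with $s\in\R$ and $w\in\C$, admits an identifying scheme but no well-posed one. Positive definite matrices of size $n\ge2$, with the affine-invariant metric, admit neither.

The positive definite matrices form a totally geodesic submanifold of $\mathrm{GL}^+(n)$. So the failure on that group already occurs with principal logarithms as residuals. Likewise, Proposition~\ref{prop:hemisphere} applies to the open hemisphere about the identity in $\mathrm{SU}(2)$. This hemisphere projects bijectively onto the rotations by less than $\pi$ in $\mathrm{SO}(3)\subset\mathrm{SE}(3)$. Every scheme therefore has a spurious solution for some data in that neighborhood, with residuals taken along the geodesics inside it.

\begin{remark}[Scope]
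Theorem~\ref{thm:main} does not assert that the particular weights of~\cite{Schade} are well posed on split solvable groups. Nor does it cover estimators outside Definition~\ref{def:scheme}, such as robust or extrinsic ones, or the surrogate of~\cite{Hansen}. It does show what they must give up: on an exponential symmetric space that is not split solvable, no $C^1$ estimator defined for all data has the three properties of Proposition~\ref{prop:axioms}. For schemes on spaces outside the class in Theorem~\ref{thm:main}(b), some restriction, such as the concentration assumed in~\cite{HvT}, is unavoidable.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Berger} M.~Berger, \emph{Les espaces sym\'etriques noncompacts}, Ann. Sci. \'Ecole Norm. Sup. 74 (1957), 85--177.

\bibitem{Clausel} M.~Clausel, J.~Diehl, R.~Mignot, L.~Schmitz, N.~Sugiura, and K.~Usevich, \emph{The barycenter in free nilpotent Lie groups and its application to iterated-integrals signatures}, arXiv:2305.18996.

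\bibitem{Cornea} E.~Cornea, H.~Zhu, P.~Kim, and J.~G.~Ibrahim, \emph{Regression models on Riemannian symmetric spaces}, J. R. Stat. Soc. Ser. B 79 (2017), 463--482.

\bibitem{Dixmier} J.~Dixmier, \emph{L'application exponentielle dans les groupes de Lie r\'esolubles}, Bull. Soc. Math. France 85 (1957), 113--121.

\bibitem{DL} M.~A.~Dom\'inguez and I.~N.~Lobato, \emph{Consistent estimation of models defined by conditional moment restrictions}, Econometrica 72 (2004), 1601--1615.

\bibitem{Fletcher} P.~T.~Fletcher, \emph{Geodesic regression and the theory of least squares on Riemannian manifolds}, Int. J. Comput. Vis. 105 (2013), 171--185.

\bibitem{HvT} M.~Hanik and C.~von Tycowicz, \emph{Bi-invariant geodesic regression: existence, uniqueness, and convergence}, arXiv:2609.31526.

\bibitem{Hansen} F.~Hansen, \emph{Geodesic regression}, arXiv:2005.01326.

\bibitem{HIH} E.~Heintze and H.-C.~Im Hof, \emph{Geometry of horospheres}, J. Differential Geom. 12 (1977), 481--491.

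\bibitem{JuppKent} P.~E.~Jupp and J.~T.~Kent, \emph{Fitting smooth paths to spherical data}, J. R. Stat. Soc. Ser. C 36 (1987), 34--46.

\bibitem{Kendall} W.~S.~Kendall, \emph{Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence}, Proc. London Math. Soc. 61 (1990), 371--406.

\bibitem{Kim} H.~J.~Kim et al., \emph{Multivariate general linear models (MGLM) on Riemannian manifolds with applications to statistical analysis of diffusion weighted images}, Proc. CVPR, 2014.

\bibitem{Knapp} A.~W.~Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.

\bibitem{Loos} O.~Loos, \emph{Symmetric Spaces I: General Theory}, Benjamin, 1969.

\bibitem{Mostow} G.~D.~Mostow, \emph{Fully reducible subgroups of algebraic groups}, Amer. J. Math. 78 (1956), 200--221.

\bibitem{PennecArsigny} X.~Pennec and V.~Arsigny, \emph{Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups}, in: Matrix Information Geometry, Springer, 2013.

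\bibitem{Saito} M.~Saito, \emph{Sur certains groupes de Lie r\'esolubles I, II}, Sci. Papers College Gen. Ed. Univ. Tokyo 7 (1957).

\bibitem{Schade} J.~Schade, C.~von Tycowicz, and M.~Hanik, \emph{Bi-invariant geodesic regression with data from the Osteoarthritis Initiative}, arXiv:2502.11826.

\bibitem{Voglaire} Y.~Voglaire, \emph{Strongly exponential symmetric spaces}, Int. Math. Res. Not. IMRN (2014).

\end{thebibliography}

\end{document}
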